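\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{exa}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\qq}{\mathbb{Q}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\eQ}{\mathbb{E}_{\mathbb{Q}}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\ii}{\mathbb{I}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\ve}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title[Moderate deviations in arbitrary dimension]
{Moderate deviations for chi-square type statistics in arbitrary dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

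\begin{abstract}
We find the logarithmic tail asymptotics of the squared norm of a sum of bounded i.i.d.\ random vectors, and of the associated degenerate $U$-statistic, when the distribution and the dimension vary with the sample size. The exponent is the infimal convolution of a convex Gaussian rate and a concave entropy rate. This gives a necessary and sufficient condition for the Gaussian moderate deviation principle, and an explicit phase transition for the statistics of Pearson, Neyman, and Bickel and Rosenblatt.
\end{abstract}

\keywords{Chi-square statistic, degenerate $U$-statistic, moderate deviation principle, phase transition, smooth test, kernel density estimator.}
\subjclass[2020]{60F10, 60B12, 62G10, 62G20}
\maketitle

\section{Introduction}

Many goodness-of-fit tests reject when a normalized sum of random vectors is long. Their statistic is
\begin{equation}\label{T}
T_n=\Big\|\frac1{\sqrt n}\sum_{k=1}^n\phi(X_k)\Big\|^2,
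\end{equation}
where $X_1,\dots,X_n$ are independent with common law $P$ and $\phi$ is a centered map into a Hilbert space. Normalized cell indicators give Pearson's statistic, orthonormal polynomials give Neyman's smooth statistic \cite{Ney}, and translates of a kernel give the Bickel--Rosenblatt statistic \cite{BR}. For these tests to detect all alternatives, the resolution of $\phi$ must increase with $n$. Small $p$-values and intermediate efficiencies are then governed by the moderate deviations of $T_n$ in a triangular array.

Earlier results mostly concern either a fixed map $\phi$ or one particular statistic. For a fixed law, Ledoux \cite{Led} characterized the moderate deviation principle for sums of random vectors, and Eichelsbacher and Schmock \cite{ES} treated degenerate $U$-statistics. Fang, Liu and Shao \cite{FLS} proved a Cram\'er type theorem for quadratic forms. For kernels depending on $n$, Hall \cite{Hall} proved a central limit theorem, while Gin\'e, Lata{\l}a and Zinn \cite{GLZ} and Houdr\'e and Reynaud-Bouret \cite{HR} gave exponential upper bounds. Inglot and Ledwina \cite{IL} studied the intermediate efficiency of Neyman type tests. Gin\'e and Mason \cite{GM} used moderate deviation estimates to obtain the law of the iterated logarithm for the Bickel--Rosenblatt statistic.

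More is known about Pearson's statistic with $m\to\infty$ cells. Rempa{\l}a and Weso{\l}owski \cite{RW} described its Gaussian and Poisson limits. Kallenberg \cite{Kal} obtained moderate and large deviation theorems for slowly growing $m$, and Kolodzei \cite{Kol} studied large deviations of symmetric decomposable statistics without Cram\'er's condition. Mirakhmedov \cite{Mir1} proved that the normal approximation is accurate up to $o(m^{1/6})$ standard deviations under conditions on the cell probabilities, and listed in \cite{Mir2} the zones where the intermediate efficiency of the test remained open. Our starting point is the theorem of Yu and Miao \cite{YM}. Using a martingale decomposition, they showed that $(T_n-\ee T_n)/(b\sqrt{2m})$ has Gaussian moderate deviations at speed $b^2$ if
\begin{equation}\label{YM}
\log n\ll b^2\ll m,\qquad b^4\ll nmp_{\min}^2 .
\end{equation}

These works leave two questions. For a general $\phi$, how far does the Gaussian tail extend, and what replaces it? We answer both by the single formula
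\[
-\log\pp(T_n-\ee T_n\ge t)\sim\min_{0\le s\le t}\big\{\Psi(s)+G(t-s)\big\}.
\]
Here $G$ is the rate for Gaussian vectors with the same covariance, and $\Psi(s)$ is the least entropy needed to move the mean of the normalized sum to distance $\sqrt s$. No restriction is placed on the dimension or the spectrum, and $\phi$ needs no smoothness or cell structure. The essential hypothesis is that one pair of observations has little influence on the scale of the deviation.

A competition between a Gaussian and a concave cost was found by Nagaev \cite{Nag} for sums of independent variables with stretched exponential tails; see also \cite{BKLP}. A general $T_n$ has no decomposition into independent terms. The function $\Psi$ is a mean-field rate in the sense of Chatterjee and Dembo \cite{CD}, but here it must be combined with a Gaussian term of the same order. Our proof uses the control representation of relative entropy \cite{DE}, applied to moderate deviations in \cite{DJ}, and a discrete analogue of F\"ollmer's drift \cite{Fol,Leh}. The new step is Lemma \ref{key}, which splits an arbitrary change of measure into a Gaussian part and a mean-field part.

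\section{Main results}

All objects below may depend on $n$, and limits are taken as $n\to\infty$. Let $P$ be a probability on a measurable space $\XX$, and let $H$ be a separable real Hilbert space. Let $\phi:\XX\to H$ and $g:\XX\to\rr$ be bounded and measurable with mean zero under $P$. We study
\[
W_n=\frac1n\sum_{k\ne l}\la\phi(X_k),\phi(X_l)\ra+\frac1n\sum_{k=1}^ng(X_k).
\]
For $g=0$ this is a degenerate $U$-statistic with a positive semidefinite kernel. For $g=\|\phi\|^2-\int\|\phi\|^2dP$ it equals $T_n-\ee T_n$.

Let $\Sigma=\int\phi\otimes\phi\,dP\ne0$ have eigenvalues $\rho=\rho_1\ge\rho_2\ge\cdots$, and put
\[
\tau^2=\frac1n\int g^2dP,\qquad \sigma^2=2\tr\Sigma^2+\tau^2\sim\operatorname{Var}W_n .
\]
Let $L$ be any number such that
\begin{equation}\label{L}
\|\phi\|^2\le L,\qquad |g|\le L,\qquad \rho\int g^2dP\le L\sigma^2 .
\end{equation}
One can take $L=\sup\|\phi\|^2$ when $g=0$. The same choice works for $T_n-\ee T_n$ when $\Sigma$ is a projection, that is, for every standardized chi-square statistic.

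The Gaussian rate is $G(u)=\sup_{\theta<1/(2\rho)}\{\theta u-\Lambda(\theta)\}$, where
\[
\Lambda(\theta)=\frac{\theta^2\tau^2}2-\frac12\sum_j\big[\log(1-2\theta\rho_j)+2\theta\rho_j\big].
\]
With $h(u)=(1+u)\log(1+u)-u$, the entropy rate is
\begin{equation}\label{Psi}
\Psi(s)=\inf\Big\{n\int h(f)\,dP:\ f\in L^1(P),\ f\ge-1,\ n\Big\|\int f\phi\,dP\Big\|^2\ge s\Big\}.
\end{equation}
We shall see that $\Psi$ is always concave. Finally, let
\[
J(t)=\min_{0\le s\le t}\big\{\Psi(s)+G(t-s)\big\}.
\]

\begin{thm}\label{thm1}
Let $t=t_n>0$ satisfy
\begin{equation}\label{con}
J(t)\to\infty,\qquad \frac{J(t)}n\to0,\qquad \frac{J(t)}{t}\cdot\frac Ln\to0 .
\end{equation}
Then
\[
\lim_{n\to\infty}\frac1{J(t)}\log\pp(W_n\ge t)=-1 .
\]
\end{thm}

\begin{rem}\label{rem1}
The first two conditions in \eqref{con} say that the deviation is moderate. By \eqref{Ben} and \eqref{Gp} below, the first holds whenever $t/\sigma\to\infty$ and $nt/L\to\infty$.

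Since $J(t)\le t/(2\rho)$, the third condition holds for all $t$ if $L=o(n\rho)$. For Pearson's statistic this means $np_{\min}\to\infty$. The third condition cannot be relaxed to boundedness. Indeed, take $m\sim n^2/(2\mu)$ equiprobable cells and $t=n$, with $\mu\to\infty$ slowly enough. The Poisson limit for the number of coinciding pairs \cite{RW} gives $-\log\pp(W_n\ge t)\sim\mu h(1)$. On the other hand $J(t)\sim\mu/2$ by \eqref{Ben} and \eqref{Gp}, and $J(t)L/(nt)\to1/4$.
\end{rem}

\begin{rem}\label{rem2}
If the third condition holds and $J(t)\ge cn$, then $t/L\to\infty$, and the problem is elementary. Define $\Psi_0$ by \eqref{Psi} with the extra constraint $\int f\,dP=0$. We have $|W_n-T_n|\le2L$, and for $0<\ve<1$ with $\epsilon_0=L/(\ve^2t)<1$,
\begin{equation}\label{LD}
(1-\epsilon_0)\Psi_0\big((1-\ve)^2t\big)\le-\log\pp(T_n\ge t)\le\frac{\Psi_0((1+\ve)^2t)+\log2}{1-\epsilon_0}.
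\end{equation}
\end{rem}

The entropy rate plays no part in the lower tail.

\begin{thm}\label{thm2}
If $t/\sigma\to\infty$, $tL/(n\sigma^2)\to0$ and $\limsup2\rho t/\sigma^2<1$, then
\[
-\log\pp(W_n\le-t)\sim G(-t).
\]
\end{thm}

The next two results use the scale-free quantities
\[
\kappa=\frac{n\sigma}L,\qquad \omega=\frac{\sigma^2L}{n\rho^3},\qquad\text{so that}\quad \kappa\omega=\Big(\frac\sigma\rho\Big)^3 .
\]

\begin{thm}\label{thm3}
Let $b\to\infty$, $b^2=o(n)$ and $b=o(\kappa)$. Then
\begin{equation}\label{MDP}
\lim_{n\to\infty}\frac1{b^2}\log\pp(W_n\ge rb\sigma)=-\frac{r^2}2\quad\text{for all }r>0
\end{equation}
if and only if $\Psi(b\sigma)/b^2\to\infty$. In that case $W_n/(b\sigma)$ satisfies the large deviation principle on $\rr$ with speed $b^2$ and rate function $r^2/2$.
\end{thm}

\begin{rem}\label{rem3}
From $\sigma^2\le2\rho L+L^2/n$ we get, for every $b>0$,
\begin{equation}\label{bn}
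\frac{b^2}n\le2\,\frac{b\rho}\sigma\cdot\frac b\kappa+\frac{b^2}{\kappa^2}.
\end{equation}
Together with \eqref{Ben}, this shows that \eqref{MDP} holds whenever $b\to\infty$, $b=o(\sigma/\rho)$ and $b^3=o(\kappa)$. If $\omega=O(1)$, the criterion of Theorem \ref{thm3} is equivalent to $b=o(\sigma/\rho)$.
\end{rem}

It remains to describe the case $\omega\to\infty$. We call $\phi$ \emph{localized} if for each $\ve\in(0,1)$ there is $c_\ve>0$ such that, for all large $n$, some unit vector $\xi$ satisfies
\begin{equation}\label{loc}
P\big(\la\phi,\xi\ra\ge(1-\ve)\sqrt L\big)\ge c_\ve\rho/L .
\end{equation}

\begin{thm}\label{thm4}
Assume $\omega\to\infty$ and $\log\omega=o(\kappa)$. Let $x\to\infty$, and put
\[
x_*=\kappa^{1/3}\Big(\frac{\log\omega}3\Big)^{2/3}.
\]
{\rm(i)} If $\limsup x/x_*\le3/2$, then $-\log\pp(W_n\ge x\sigma)\sim x^2/2$.

\noindent{\rm(ii)} If $\phi$ is localized and $x/x_*\to r\in(3/2,\infty)$, then
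\[
-\frac1{x_*^2}\log\pp(W_n\ge x\sigma)\to I(r):=\min_{0\le u\le r}\Big\{\sqrt u+\frac{(r-u)^2}2\Big\}<\frac{r^2}2 .
\]
{\rm(iii)} If $\phi$ is localized and $x/x_*\to\infty$, then
\[
-\log\pp(W_n\ge x\sigma)\sim\frac12\sqrt{\kappa x}\,\log\frac{x\sigma L}{n\rho^2},
\]
provided that the right side is $o(n)$.
\end{thm}

Part (i) holds for every $\phi$, and part (ii) shows that its constant $3/2$ is optimal. At $r=3/2$ the minimizer in $I(r)$ jumps from $0$ to $1$, so the transition is of first order. In the following examples $W_n=T_n-\ee T_n$.

\begin{exa}[Neyman's smooth statistic]
Let $P$ be uniform on $[0,1]$, and let $\phi$ consist of the orthonormal Legendre polynomials of degrees $1,\dots,d$, where $d\to\infty$ and $d\ll(n/\log n)^{2/3}$. Then $\rho=1$ and $L=\|\phi(1)\|^2=d(d+2)$. Bernstein's bound for Legendre polynomials gives $\|\phi(u)\|^2\le Cd/\sqrt{u(1-u)}$. Hence $\tau^2=O(d^2\log d/n)$ and $\sigma^2\sim2d$. For $\xi=\phi(1)/\sqrt L$, Markov's polynomial inequality bounds the derivative of $\la\phi,\xi\ra$ by $2d^2\sqrt L$, so $\phi$ is localized.

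If $d=O(n^{1/3})$ and $1\ll b^2\ll n$, then \eqref{MDP} holds exactly when $b^2=o(d)$. If $d\gg n^{1/3}$, then Theorem \ref{thm4} applies with
\[
x_*\sim\big(\sqrt2\,n/9\big)^{1/3}d^{-1/2}\log^{2/3}(d^3/n).
\]
For the first $d$ functions of the trigonometric system, $d$ even, we have $L=d$, $g=0$ and $\sigma^2=2d$. Localization follows from Bernstein's inequality for trigonometric polynomials. For $\sqrt n\ll d\ll(n/\log n)^2$ we obtain
\[
x_*\sim\big(\sqrt2\,n/9\big)^{1/3}d^{-1/6}\log^{2/3}(d^2/n).
\]
Thus two bases with the same covariance can have Gaussian zones whose lengths differ by a power of $d$.
\end{exa}

\begin{exa}[The Bickel--Rosenblatt statistic]
Let $P$ have a fixed bounded density $p$ on $\rr^q$. Let $K\in L^1\cap L^2$ have integral one, and let $K_a=a^{-q}K(\cdot/a)$ with $a\to0$. For $\phi(u)=K_a(\cdot-u)-K_a*p\in L^2(\rr^q)$ we have $T_n=n\|\hat p_n-\ee\hat p_n\|_2^2$, where $\hat p_n$ is the kernel density estimator. With $\bar K(u)=\int K(z)K(z+u)\,dz$,
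\[
\la\phi(u),\phi(u')\ra=a^{-q}\bar K\big((u-u')/a\big)+O(1)
\]
uniformly. Hence $g=O(1)$, $\sigma^2\sim2a^{-q}\|\bar K\|_2^2\|p\|_2^2$, and we may take $L\sim a^{-q}\|K\|_2^2$. Also $\rho\asymp1$, because $\tr\Sigma^2/L\le\rho\le\|p\|_\infty\|K\|_1^2$. Since $\bar K$ is continuous, \eqref{loc} holds for $\xi=\phi(u_0)/\|\phi(u_0)\|$, where $u_0$ is a Lebesgue point with $p(u_0)>0$.

If $\liminf na^{2q}>0$ and $1\ll b^2\ll n$, then \eqref{MDP} holds exactly when $b^2a^q\to0$. If $na^{2q}\to0$ and $na^{q/2}\gg\log n$, then Theorem \ref{thm4} applies with
\[
x_*\sim\Big(\frac{\sqrt2\,\|\bar K\|_2\|p\|_2}{9\|K\|_2^2}\,na^{q/2}\log^2\frac1{na^{2q}}\Big)^{1/3}.
\]
\end{exa}

\begin{exa}[Pearson's statistic]
Let $P=(p_1,\dots,p_m)$ with $m\to\infty$, and let $\phi(j)=\big((\ii\{j=i\}-p_i)/\sqrt{p_i}\big)_{i\le m}$. Then $\Sigma$ is a projection of rank $m-1$, we may take $L=1/p_{\min}$, and $\phi$ is localized at a smallest cell. Put $\lambda=np_{\min}$. Taking $f$ supported on that cell in \eqref{Psi}, and using \eqref{Ben}, we find
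\[
\Psi(s)\sim\lambda h\big(\sqrt{s/\lambda}\big)\quad\text{uniformly in }s>0 .
\]
The conditions \eqref{YM} imply $b^4=o(\lambda)$, $\sigma^2\sim2m$ and $\kappa=\lambda\sigma\gg b^3$. Remark \ref{rem3} therefore contains the theorem of \cite{YM}, with $b^2\gg\log n$ replaced by $b\to\infty$.
\end{exa}

\section{Proofs of main results}

Write $v=\phi/\sqrt n$, $w=g/n$, $\eta=L/n$ and $S=\sum_kv(X_k)$. For an array $F=(F_k)_{k\le n}$ of possibly random functions on $\XX$, put
\[
\nu(F)=\sum_{k=1}^n\int F_k\,dP .
\]
A single function is regarded as a constant array. Then
\begin{equation}\label{basic}
\|v\|^2\le\eta,\quad|w|\le\eta,\quad\nu(v\otimes v)=\Sigma,\quad\nu(w^2)=\tau^2,\quad\rho\tau^2\le\eta\sigma^2 ,
\end{equation}
and the Cauchy--Schwarz inequality gives
\begin{equation}\label{CS}
\|\nu(Fv)\|\le\sum_k\Big\|\int F_kv\,dP\Big\|\le\sqrt{\rho\,\nu(F^2)} .
\end{equation}
We often use the bound $h(u)\ge\frac13\min(u^2,|u|)$ for $u\ge-1$. The first two lemmas concern the rate functions.

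\begin{lem}\label{lemPsi}
The function $\Psi$ is concave and nondecreasing, vanishes at $0$, and has Lipschitz constant at most $1/(2\rho)$. With $\lambda=n\rho/L$ and $z=\sqrt{s/(\lambda\rho)}$,
\begin{equation}\label{Ben}
\frac s{2\rho}\ge\Psi(s)\ge\lambda h(z)\ge\frac13\min\Big\{\frac s\rho,\sqrt{\frac{ns}L}\Big\}.
\end{equation}
If $\phi$ is localized and $z\to\infty$, then $\Psi(s)\sim\lambda z\log z$. Moreover, for each $s>0$ there are a unit vector $\xi$ and $r>0$ such that $f^*=e^{r\la v,\xi\ra}-1$ satisfies
\begin{equation}\label{fstar}
\la\nu(f^*v),\xi\ra=\sqrt s,\qquad \tfrac12r\sqrt s\le\nu(h(f^*))\le\Psi(s)+1 .
\end{equation}
\end{lem}

\begin{proof}
For a unit vector $\xi$ with $\la\Sigma\xi,\xi\ra>0$, write $v_\xi=\la v,\xi\ra$. Let $\psi_\xi(s)$ be the infimum of $\nu(h(f))$ over functions $f\ge-1$ with $\nu(fv_\xi)\ge\sqrt s$. Then $\Psi=\inf_\xi\psi_\xi$. The function
\[
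\gamma_\xi(r)=\nu\Big(v_\xi^2\int_0^1e^{urv_\xi}du\Big)
\]
is convex, with $\gamma_\xi(0)\le\rho$. Since $v_\xi$ is centered and nonzero, $r\gamma_\xi(r)=\nu(v_\xi(e^{rv_\xi}-1))$ increases from $0$ to $\infty$. By convexity of $h$, the infimum $\psi_\xi(s)$ is attained at $f=e^{rv_\xi}-1$, where $r\gamma_\xi(r)=\sqrt s$. Differentiation gives
\begin{equation}\label{der}
\psi_\xi'(s)=\frac r{2\sqrt s}=\frac1{2\gamma_\xi(r)} .
\end{equation}

Take first for $\xi$ a top eigenvector of $\Sigma$, with its sign chosen so that $\nu(v_\xi^3)\ge0$. Then $\gamma_\xi(0)=\rho$ and $\gamma'_\xi(0)\ge0$. So $\gamma_\xi\ge\rho$ on $[0,\infty)$, and $\psi_\xi(s)\le s/(2\rho)$.

For a given $s>0$ we may therefore restrict the infimum to those $\xi$ with $\psi_\xi(s)\le s/(2\rho)$. For such a $\xi$, the corresponding $r$ satisfies $\gamma_\xi(r)\ge\rho$. Otherwise convexity would give $\gamma_\xi<\rho$ on $(0,r]$, and \eqref{der} would give $\psi_\xi(s)>s/(2\rho)$. Thus $\gamma_\xi(r)\ge\gamma_\xi(0)$, and by convexity $\gamma_\xi\le\gamma_\xi(r)$ on $[0,r]$ and $\gamma_\xi\ge\gamma_\xi(r)$ on $[r,\infty)$. By \eqref{der}, the tangent to $\psi_\xi$ at $s$ lies above $\psi_\xi$, hence above $\Psi$, on all of $[0,\infty)$. So on $(0,\infty)$ the function $\Psi$ is an infimum of affine functions with slopes in $(0,1/(2\rho)]$, and $\Psi(0+)=0$. This proves the first assertion. The value of the tangent at $0$ is $\psi_\xi(s)-r\sqrt s/2\ge0$, which gives \eqref{fstar} for a nearly optimal $\xi$.

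As in Bennett's inequality, $r\gamma_\xi(r)\le\rho(e^{r\sqrt\eta}-1)/\sqrt\eta$. Solving for $r$ and integrating \eqref{der} gives $\psi_\xi(s)\ge\lambda h(z)$, and \eqref{Ben} follows.

Finally, let $A$ be the event in \eqref{loc}, and let $k=\lambda z/(1-\ve)$. The function $f=k\ii_A/(nP(A))$ is admissible in \eqref{Psi}. Its cost $nP(A)h(k/(nP(A)))$ is decreasing in $nP(A)\ge c_\ve\lambda$. As $z\to\infty$ it is thus at most $(1+o(1))\lambda z\log z/(1-\ve)$.
\end{proof}

\begin{lem}\label{lemJ}
For $u>-\sigma^2/(2\rho)$ we have $G'(u)=(\Lambda')^{-1}(u)$ and
\begin{equation}\label{Gp}
\frac u{\sigma^2+2\rho u}\le G'(u)\le\min\Big\{\frac u{\sigma^2},\frac1{2\rho}\Big\}.
\end{equation}
The function $J$ is nondecreasing, $J(t)\le\min\{t^2/(2\sigma^2),t/(2\rho)\}$, and $J(ct)\le c^2J(t)$ for $c\ge1$. For $0\le D\le t$,
\begin{equation}\label{Jlip}
J(t-D)\ge J(t)-\beta D,\qquad\beta=\min\Big\{\frac{2J(t)}t,\frac1{2\rho}\Big\}.
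\end{equation}
\end{lem}

\begin{proof}
We have $\Lambda'(\theta)=\theta\tau^2+\sum_j2\theta\rho_j^2/(1-2\theta\rho_j)$. Hence $\theta\sigma^2\le\Lambda'(\theta)\le\theta\sigma^2/(1-2\theta\rho)$, and $\Lambda'(\theta)\to\infty$ as $\theta\uparrow1/(2\rho)$. This gives \eqref{Gp}. Since $\Lambda'$ is convex and increasing, $G'$ is concave, with $G'(0)=0$. So $G(cu)\le c^2G(u)$ for $u\ge0$ and $c\ge1$. Also $\Psi(cs)\le c\Psi(s)$. The statements on $J$ follow. In particular, \eqref{Jlip} combines $J(t-D)\ge(1-D/t)^2J(t)$ with $J(t)\le J(t-D)+D/(2\rho)$.
\end{proof}

We next consider changes of measure. Let $\pp=P^{\otimes n}$, and let $\FF_k$ be generated by the coordinates $X_1,\dots,X_k$. Every probability $\qq\ll\pp$ has a density $\prod_k(1+f_k(X_k))$, where $f_k\ge-1$ is an $\FF_{k-1}$-measurable random function with $\int f_k\,dP=0$. Put
\[
\HH=\nu(h(f)).
\]
By the chain rule \cite{DE}, $\eQ\HH$ is the relative entropy of $\qq$ with respect to $\pp$. It equals $-\log\pp(A)$ when $\qq=\pp(\cdot\,|A)$. For any $\qq$ and any event $A$, the entropy inequality gives
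\begin{equation}\label{ent}
-\qq(A)\log\pp(A)\le\eQ\HH+\log2 .
\end{equation}

In Lemmas \ref{lemy}--\ref{low} we fix sequences $N$ and $\theta$ such that
\begin{equation}\label{N}
\begin{gathered}
N\to\infty,\qquad\eta\to0,\qquad\rho\le C_0,\qquad\sigma^2\le C_0N,\\
|\theta|\le C_0,\qquad2\theta\rho\le1-1/C_0 .
\end{gathered}
\end{equation}
We write $o_1(N)$ for a random variable whose $L^1(\qq)$ norm is $o(N)$. Constants $C$ do not depend on $n$, and all estimates are uniform in the values of $\theta$ allowed by \eqref{N}.

Given $\qq$, we separate the points where the change of measure is small from those where it is not. Let $\delta=\eta^{1/8}$, $B_k=\{x:|f_k(x)|>\delta\}$, and
\begin{align*}
\Delta_k&=v(X_k)\ii_{B_k^c}(X_k)-a_k,\qquad a_k=\int_{B_k^c}v(1+f_k)\,dP,\\
\Delta'_k&=v(X_k)\ii_{B_k}(X_k)-\int_{B_k}v(1+f_k)\,dP .
\end{align*}
Both $\Delta_k$ and $\Delta_k'$ are martingale differences under $\qq$, with norm at most $2\sqrt\eta$, and
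\begin{equation}\label{S}
S=\sum_k\Delta_k+\sum_k\Delta_k'+\nu(fv),\qquad\eQ(\Delta_k\otimes\Delta_k|\FF_{k-1})\le\frac2n\Sigma .
\end{equation}
Define
\begin{gather*}
\Gamma_k=\big(\mathrm{Id}-2\theta(1-k/n)\Sigma\big)^{-1},\qquad Y_k=\sum_{l\le k}\Gamma_l\Delta_l,\\
y_k(x)=2\la v(x),Y_{k-1}\ra+w(x),\qquad\Omega_k=\{x:|y_k(x)|>\eta^{1/3}\}.
\end{gather*}
The array $\theta y$ imitates the exponential tilt of a Gaussian quadratic form. The operators $\Gamma_k$ are uniformly bounded and commute with $\Sigma$. So for $j\le k$ and any $\FF_j$-measurable vector $u$,
\begin{equation}\label{Y}
\eQ\big(\la u,Y_k-Y_j\ra^2\big|\FF_j\big)\le C\la\Sigma u,u\ra,\qquad\eQ\la\Sigma Y_k,Y_k\ra\le C\tr\Sigma^2 .
\end{equation}

\begin{lem}\label{lemy}
For any $\qq$, we have $\eQ\nu(y^2)=O(N)$ and $\nu(y^2\ii_\Omega)=o_1(N)$. Let $F\ge-1$ be an array with $\eQ\nu(h(F))=O(N)$, and let $A=\{|F|>\delta\}$. Then
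\[
\eQ\nu\big((1+|F|)\ii_A\big)=O(\eta^{-1/4}N),\qquad\nu\Big(\big[(1+|F|)|y|+y^2\big]\ii_A\Big)=o_1(N).
\]
\end{lem}

\begin{proof}
Let $\alpha=\eta^{-1/2}$ and $q=\la\Sigma v,v\ra+w^2$. Then $q\le C\eta$ and $\nu(q)\le\sigma^2$. For fixed $x$, the variable $y_k(x)-w(x)$ is a sum of martingale differences bounded by $C\eta$, whose conditional variances add up to at most $Cq(x)$. Using $e^u\le1+u+u^2$ for $|u|\le1$, we obtain for large $n$
\[
\eQ\cosh(\alpha y_k(x))\le\cosh(\alpha w(x))e^{C\alpha^2q(x)}\le1+C'\alpha^2q(x).
\]
Hence $\eQ\nu(\cosh(\alpha y)-1)=O(\alpha^2N)$, which gives $\eQ\nu(y^2)=O(N)$. On $\Omega$ we have $\alpha|y|>\eta^{-1/6}$, so
\begin{equation}\label{exp}
\eQ\nu\big(e^{\alpha|y|/2}\ii_\Omega\big)\le C\exp\big(-\tfrac12\eta^{-1/6}\big)\alpha^2N=o(N).
\end{equation}
In particular $\nu((|y|+y^2)\ii_\Omega)=o_1(N)$.

On $A$ we have $1+|F|\le6h(F)/\delta^2$, which proves the first bound involving $F$. In the second, the set $A\setminus\Omega$ contributes $O(\eta^{1/3-1/4}N)$ in expectation. On $\Omega$, use $1+|F|\le2+(1+F)$, the bound \eqref{exp}, and Young's inequality $(1+F)|y|\le\frac2\alpha\big(h(F)+e^{\alpha|y|/2}\big)$.
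\end{proof}

\begin{lem}\label{lemG}
If $\eQ\HH=O(N)$, then
\begin{align}
\|Y_n\|^2-\sum_k\|v(X_k)\|^2&=\Lambda'(\theta)-\theta\tau^2+o_1(N),\label{G1}\\
\nu(wy)&=\tau^2+o_1(N),\label{G2}\\
\tfrac12\theta^2\nu(y^2)&=\theta\Lambda'(\theta)-\Lambda(\theta)+o_1(N).\label{G3}
\end{align}
\end{lem}

\begin{proof}
By the lower bound on $h$ and Lemma \ref{lemy},
\begin{equation}\label{few}
\eQ\nu(f^2\ii_{B^c})=O(N),\qquad\eQ\nu\big((1+|f|)\ii_B\big)=O(\eta^{-1/4}N).
\end{equation}
Since $a_k=\int_{B_k^c}vf_k\,dP-\int_{B_k}v\,dP$, it follows that
\begin{equation}\label{ak}
\sum_k\|a_k\|^2\le2\eta\,\nu(f^2\ii_{B^c}+\ii_B)=o_1(N).
\end{equation}

Let $A_k$ be deterministic self-adjoint operators with $-C\Sigma\le A_k\le C\Sigma$. We claim that
\begin{equation}\label{LLN}
\sum_k\la A_k\Delta_k,\Delta_k\ra=\frac1n\sum_k\tr(A_k\Sigma)+o_1(N).
\end{equation}
Each term on the left is bounded by $C\eta$, and by \eqref{S} the expected absolute values add up to $O(N)$. So the sum differs from its compensator by a variable with second moment $O(\eta N)$. The compensator is
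\[
\nu\big((1+f)\la Av,v\ra\ii_{B^c}\big)-\sum_k\la A_ka_k,a_k\ra .
\]
Its distance from $\nu(\la Av,v\ra)=n^{-1}\sum_k\tr(A_k\Sigma)$ is at most
\[
C\Big(\delta\tr\Sigma^2+\eta\,\nu(\ii_B)+\sum_k\|a_k\|^2\Big)=o_1(N),
\]
which proves \eqref{LLN}.

The left side of \eqref{G1} equals
\begin{multline*}
\sum_k\la(\Gamma_k^2-\mathrm{Id})\Delta_k,\Delta_k\ra+2\sum_k\la Y_{k-1},\Gamma_k\Delta_k\ra-2\sum_k\la a_k,\Delta_k\ra\\
-\sum_k\big(\|a_k\|^2+\|v(X_k)\|^2\ii_{B_k}(X_k)\big).
\end{multline*}
The second and third sums are martingales with variance $O(N)$, by \eqref{S}, \eqref{Y} and \eqref{ak}. The fourth is $o_1(N)$ by \eqref{few} and \eqref{ak}. Put $c_j=2\theta\rho_j$. Apply \eqref{LLN} to the first sum and replace the Riemann sum by an integral, at a cost $O(\tr\Sigma^2/n)$. The result is
\[
\sum_j\rho_j\int_0^1\big[(1-c_ju)^{-2}-1\big]du=\sum_j\frac{\rho_jc_j}{1-c_j}=\Lambda'(\theta)-\theta\tau^2 .
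\]

Let $\zeta=\nu(wv)$. By \eqref{basic} and \eqref{CS}, $\|\zeta\|^2\le\rho\tau^2=o(N)$. Since $\nu(wy)-\tau^2=\frac2n\sum_k\la\zeta,Y_{k-1}\ra$, the estimate \eqref{G2} follows from \eqref{Y}.

Finally, $\nu(y^2)=\frac4n\sum_k\la\Sigma Y_{k-1},Y_{k-1}\ra+2\nu(wy)-\tau^2$, and
\[
\frac1n\sum_k\la\Sigma Y_{k-1},Y_{k-1}\ra=\sum_k\Big(1-\frac kn\Big)\big[\la\Sigma\Gamma_k^2\Delta_k,\Delta_k\ra+2\la\Sigma Y_{k-1},\Gamma_k\Delta_k\ra\big].
\]
The martingale part again has variance $O(N)$. By \eqref{G2} and \eqref{LLN}, the left side of \eqref{G3} is therefore, up to $o_1(N)$,
\[
\frac{\theta^2\tau^2}2+\frac12\sum_j\int_0^1\frac{c_j^2u\,du}{(1-c_ju)^2}
=\frac{\theta^2\tau^2}2+\frac12\sum_j\Big[\frac{c_j}{1-c_j}+\log(1-c_j)\Big].
\]
This equals $\theta\Lambda'(\theta)-\Lambda(\theta)$.
\end{proof}

The next lemma is the main step. After the Gaussian part $Y_n$ is removed from $S$, the same cross term appears in the statistic and in the entropy, so it can be eliminated.

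\begin{lem}\label{key}
Suppose that $\eQ\HH=O(N)$. Let $V=S-Y_n$ and $R=\nu((f-\theta y)v)$. Then $\|V-R\|^2=o_1(N)$, and
\begin{equation}\label{K1}
W_n=\Lambda'(\theta)+\nu\big(y(f-\theta y)\big)+\|V\|^2+o_1(N).
\end{equation}
Moreover, there is a random vector $\tilde V$ with $\|\tilde V-V\|^2=o_1(N)$ such that, $\qq$-almost surely,
\begin{equation}\label{K2}
\HH\ge\theta\big(W_n-\|V\|^2\big)-\Lambda(\theta)+\Psi\big(\|\tilde V\|^2\big)+o_1(N).
\end{equation}
\end{lem}

\begin{proof}
Recall that $\zeta=\nu(wv)$. Since $2\theta(1-k/n)\Sigma\Gamma_k=\Gamma_k-\mathrm{Id}$,
\[
\theta\nu(yv)=\theta\zeta+\frac{2\theta}n\sum_k\Sigma Y_{k-1}=\theta\zeta+Y_n-\sum_k\Delta_k .
\]
Comparing with \eqref{S}, we obtain $V=R+Z_n$, where $Z_k=\theta\zeta+\sum_{l\le k}\Delta_l'$. By \eqref{few},
\[
\eQ\|Z_k\|^2\le\theta^2\|\zeta\|^2+\eta\,\eQ\nu\big((1+f)\ii_B\big)=o(N),
\]
which proves the first assertion.

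To compute $\la Y_n,V\ra$, we start from
\[
\la Y_n,Z_n\ra=\sum_k\la Z_{k-1},\Gamma_k\Delta_k\ra+\sum_k\la\Delta_k',\Gamma_k\Delta_k\ra+\sum_k\la\Delta_k',Y_{k-1}\ra .
\]
The first sum is a martingale with variance $o(N)$. The other two have $L^1(\qq)$ norm at most $C\eQ\nu((1+f)(\eta+|y|)\ii_B)$, which is $o(N)$ by Lemma \ref{lemy}.

Next write $R=\sum_kr_k$, where $r_k=\int(f_k-\theta y_k)v\,dP$ is $\FF_{k-1}$-measurable. By \eqref{Y}, \eqref{CS}, \eqref{few} and Lemma \ref{lemy},
\begin{align*}
\eQ\sum_k|\la Y_n-Y_{k-1},r_k\ra|&\le C\,\eQ\sum_k\|r_k\|\\
&\le C\,\eQ\Big[\sqrt\eta\,\nu(|f|\ii_B)+\sqrt{\nu\big((f\ii_{B^c}-\theta y)^2\big)}\Big]\\
&=O(\eta^{1/4}N+\sqrt N).
\end{align*}
Therefore
\[
2\la Y_n,V\ra=2\sum_k\la Y_{k-1},r_k\ra+o_1(N)=\nu\big((y-w)(f-\theta y)\big)+o_1(N).
\]
Also, $\sum_kw(X_k)-\nu(wf)$ is a martingale whose variance is at most $2\tau^2+\eta^2\eQ\nu((1+f)\ii_B)=O(N)$. We substitute these facts, together with \eqref{G1} and \eqref{G2}, in
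\[
W_n=\|Y_n\|^2-\sum_k\|v(X_k)\|^2+2\la Y_n,V\ra+\|V\|^2+\sum_kw(X_k).
\]
This gives \eqref{K1}.

For \eqref{K2}, put $\bar y=y\ii_{B^c\cap\Omega^c}$ and $\tilde f=f-\theta\bar y$. Where $\tilde f\ne f$, both are $O(\delta)$, so $\tilde f\ge-1$ for large $n$. By Lemma \ref{lemy}, with the Cauchy--Schwarz inequality and \eqref{few} on $\Omega\setminus B$,
\begin{equation}\label{ybar}
\nu\big((y-\bar y)^2\big)+\nu\big(|f||y-\bar y|\big)=o_1(N).
\end{equation}
The expansion $h(u)=u^2/2+O(|u|^3)$ gives
\[
h(f)=h(\tilde f)+\theta\bar yf-\tfrac12\theta^2\bar y^2+O(\delta)(f^2+y^2)\ii_{B^c}.
\]
Applying $\nu$ and using \eqref{ybar}, and then \eqref{K1} and \eqref{G3}, we get
\begin{align*}
\HH&=\nu(h(\tilde f))+\theta\nu\big(y(f-\theta y)\big)+\tfrac12\theta^2\nu(y^2)+o_1(N)\\
&=\nu(h(\tilde f))+\theta\big(W_n-\|V\|^2\big)-\Lambda(\theta)+o_1(N).
\end{align*}
Let $\tilde V=\nu(\tilde fv)$. By \eqref{CS} and \eqref{ybar}, $\|\tilde V-R\|^2=o_1(N)$. The function $n^{-1}\sum_k\tilde f_k$ is admissible in \eqref{Psi} for $s=\|\tilde V\|^2$. Hence Jensen's inequality gives $\nu(h(\tilde f))\ge\Psi(\|\tilde V\|^2)$.
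\end{proof}

The last lemma shows that the two mechanisms can be used together, at the sum of their costs.

\begin{lem}\label{low}
Suppose either that $s=0$, or that $s\asymp N$, $\Psi(s)=O(N)$ and $N=o(n)$. Then for each $\ve>0$,
\[
-\log\pp\big(W_n\ge\Lambda'(\theta)+s-\ve N\big)\le\Psi(s)+G(\Lambda'(\theta))+o(N).
\]
If $s=0$, the same bound holds for the event $\{|W_n-\Lambda'(\theta)|\le\ve N\}$.
\end{lem}

\begin{proof}
If $s=0$, let $r=0$ and $f^*=0$. Otherwise take $f^*$ from \eqref{fstar}. In both cases $r=O(\sqrt N)$ and $\nu(h(f^*))=O(N)$. Also $\int f^*dP\to0$, by Jensen's inequality for $h$. Let $A=\{|f^*|>\delta\}$, and define $\qq$ by
\[
\hat y_k=y_k\ii_{A^c\cap\Omega_k^c},\qquad F_k=f^*+\theta\hat y_k,\qquad \mu_k=\int F_k\,dP,\qquad1+f_k=\frac{1+F_k}{1+\mu_k}.
\]
This recursion is well defined because $y_k$ involves only $f_1,\dots,f_{k-1}$ and $X_1,\dots,X_{k-1}$. For large $n$ we have $F_k\ge-1$, and $\max_k|\mu_k|$ is bounded by a deterministic sequence tending to $0$.

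Lemma \ref{lemy}, applied to the array $f^*$, shows that $\nu((y-\hat y)^2)$ and $\nu(|f^*y|\ii_A)$ are $o_1(N)$. Let $f^\circ=f^*\ii_{A^c}$. Then $\nu((f^\circ)^2)=O(N)$, and
\[
\nu(f^\circ y)=\frac2n\sum_k\la\nu(f^\circ v),Y_{k-1}\ra+\nu(f^\circ w).
\]
The first term has second moment $O(N)$, by \eqref{CS} and \eqref{Y}. Since $|f^\circ|\le2r|\la v,\xi\ra|$, the second is at most $2r\sqrt\rho\,\tau=O(\sqrt\eta N)$ in absolute value. Hence
\begin{equation}\label{orth}
\nu(f^*y)=o_1(N),\qquad\nu(f^*\hat y)=\nu(f^\circ\hat y)=o_1(N).
\end{equation}
Expanding $h$ on $A^c\cap\Omega^c$ as before, we obtain
\[
\nu(h(F))=\nu(h(f^*))+\tfrac12\theta^2\nu(y^2)+o_1(N).
\]
The identity $\int h(F_k)\,dP=(1+\mu_k)\int h(f_k)\,dP+h(\mu_k)$ gives $\HH\le(1+o(1))\nu(h(F))$. So $\eQ\HH=O(N)$ by Lemma \ref{lemy}. Now \eqref{G3} applies and yields
\begin{equation}\label{cost}
\eQ\HH\le\Psi(s)+G(\Lambda'(\theta))+o(N).
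\end{equation}

The functions $y_k$ and $v$ have mean zero under $P$. Integrating them against $f_k$ is therefore the same as integrating against $F_k/(1+\mu_k)$. Since $\eQ\nu(|yF|)=O(N)$, it follows from \eqref{orth} that
\[
\nu\big(y(f-\theta y)\big)=\nu(f^*y)-\theta\nu\big((y-\hat y)^2\big)+o_1(N)=o_1(N).
\]
In the same way, using \eqref{CS}, we get $R=(1+o(1))\nu(f^*v)+R'$ with $\|R'\|^2=o_1(N)$. By Lemma \ref{key}, $W_n=\Lambda'(\theta)+\|V\|^2+o_1(N)$. If $s=0$, then $\|V\|^2=o_1(N)$. Otherwise $(\la V,\xi\ra-\sqrt s)^2=o_1(N)$. In either case the events in the statement have $\qq$-probability tending to one. The lemma follows from \eqref{ent} and \eqref{cost}.
\end{proof}

Replacing $(\phi,g,L,t)$ by $(\sqrt c\,\phi,cg,cL,ct)$ preserves \eqref{L}, the tail probabilities, and the values $J(t)$ and $G(-t)$. We use this freedom to arrange \eqref{N}.

\begin{proof}[{\bf Proof of Theorem \ref{thm1}}]
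Rescale so that $t=J(t)=:N$. By \eqref{con} and Lemma \ref{lemJ}, we have $N\to\infty$, $N=o(n)$, $\eta\to0$, $\rho\le1/2$ and $\sigma^2\le N/2$. In \eqref{Jlip}, $\beta=\min\{2,1/(2\rho)\}$. Fix $\ve\in(0,1/2)$.

\emph{Upper bound.} Suppose that $-\log\pp(W_n\ge N)\le(1-2\ve)N$ along a subsequence, and let $\qq=\pp(\cdot\,|W_n\ge N)$. By Markov's inequality,
\begin{equation}\label{Mar}
\qq\big(\HH\le(1-\ve)N\big)\ge\ve .
\end{equation}
The best value of $\theta$ in \eqref{K2} depends on the sample point, so we use a grid. Let $\theta_j=(1-\ve/4)\beta j/M$ for $0\le j\le M$, and let $V_j,\tilde V_j$ be the corresponding vectors in Lemma \ref{key}. The $\Delta_k$ do not depend on $\theta$. Between adjacent grid points, $\Gamma_k$ changes by an operator that commutes with $\Sigma$ and lies between $0$ and $C\Sigma/M$. So by \eqref{S},
\[
\eQ\sum_{j=1}^M\|V_j-V_{j-1}\|^2\le\frac{C\tr\Sigma^3}M\le\frac{CN}M .
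\]
Let $M\to\infty$ so slowly that the absolute errors in Lemma \ref{key}, summed over the grid, are still $o_1(N)$. By \eqref{Mar}, for each large $n$ in the subsequence there is a sample point at which, uniformly in $j$,
\begin{gather}
\|V_j-V_{j-1}\|=o(\sqrt N),\qquad\|\tilde V_j-V_j\|=o(\sqrt N),\label{close}\\
(1-\ve)N\ge\theta_j\big(N-\|V_j\|^2\big)-\Lambda(\theta_j)+\Psi\big(\|\tilde V_j\|^2\big)-o(N).\label{grid}
\end{gather}

If $\|V_0\|^2>N$, then $\|\tilde V_0\|^2\ge N-o(N)$. Since $\Psi\ge J$, inequality \eqref{grid} for $j=0$ contradicts \eqref{Jlip}.

Otherwise, let $j$ be the largest index such that
\[
D:=N-\|V_j\|^2-\Lambda'(\theta_j)\ge0 .
\]
Then $\|V_j\|^2\le N$, so $\|\tilde V_j\|^2=\|V_j\|^2+o(N)$. By \eqref{grid}, the definition of $J$, and \eqref{Jlip},
\begin{align*}
(1-\ve)N&\ge\theta_jD+G(\Lambda'(\theta_j))+\Psi\big(\|\tilde V_j\|^2\big)-o(N)\\
&\ge\theta_jD+J\big(N-D+o(N)\big)-o(N)\\
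&\ge N-(\beta-\theta_j)D-o(N).
\end{align*}
If $j=M$, then $(\beta-\theta_j)D\le\ve N/2$. If $j<M$, then $D=o(N)$. This follows from the maximality of $j$, from \eqref{close}, and from the bound $\Lambda''=O(N)$ on $[0,\theta_M]$. Both cases give a contradiction. Hence $\liminf N^{-1}(-\log\pp(W_n\ge N))\ge1$.

\emph{Lower bound.} Choose $u^*\in[0,N]$ with $\Psi(N-u^*)+G(u^*)=N$, and let $\theta^*=G'(u^*)$. For $0\le D\le u^*$,
\[
N-2D\le J(N-D)\le\Psi(N-u^*)+G(u^*-D).
\]
Letting $D\downarrow0$ gives $\theta^*\le2$, a bound which is trivial if $u^*=0$. Put $\theta=\min\{\theta^*,(1-\ve)/(2\rho)\}$ and $u=\Lambda'(\theta)\le u^*$. If $u<u^*$, then $1/(2\rho)\le4$. In all cases, the Lipschitz bound on $\Psi$ and the convexity of $G$ give
\[
\Psi(N-u)+G(u)\le N+\Big(\frac1{2\rho}-\theta\Big)(u^*-u)\le(1+4\ve)N .
\]
Apply Lemma \ref{low} with $s=N-u$ for those $n$ with $N-u\ge\ve N$, and with $s=0$ for the others. In the original scale, this gives
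\[
-\log\pp\big(W_n\ge(1-2\ve)t\big)\le(1+4\ve+o(1))J(t).
\]
By Lemma \ref{lemJ}, the sequence $t'=t/(1-2\ve)$ also satisfies \eqref{con}, and $J(t')\le(1-2\ve)^{-2}J(t)$. We apply the last bound to $t'$ and let $\ve\downarrow0$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm2}}]
Rescale so that $t=\sigma^2=:N$. Then $N\to\infty$, $\eta\to0$ and $\limsup2\rho<1$. By \eqref{Gp}, $G(-N)\asymp N$, and $G'$ is uniformly bounded on $[-(1+\ve)N,0]$ for small $\ve$. Lemma \ref{low} with $s=0$ and $\theta=G'(-(1+\ve)N)$ gives
\[
-\log\pp(W_n\le-N)\le G(-N)+C\ve N+o(N).
\]
In particular, Lemma \ref{key} applies to $\qq=\pp(\cdot\,|W_n\le-N)$. Take $\theta=G'(-N)<0$. The terms $-\theta\|V\|^2$ and $\Psi(\|\tilde V\|^2)$ in \eqref{K2} are nonnegative, so
\[
-\log\pp(W_n\le-N)=\eQ\HH\ge-\theta N-\Lambda(\theta)-o(N)=G(-N)-o(N).\qedhere
\]
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm3}}]
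For $t=rb\sigma$ we have $J(t)\le r^2b^2/2$ and $nt/L=rb\kappa$. So \eqref{con} holds, by Remark \ref{rem1}. By Theorem \ref{thm1}, \eqref{MDP} is equivalent to $J(rb\sigma)/b^2\to r^2/2$ for all $r>0$.

Suppose that $\Psi(b\sigma)\le Cb^2$ along a subsequence. By concavity, $J(rb\sigma)\le Crb^2$ for $r\ge1$, and \eqref{MDP} fails for large $r$.

Conversely, suppose that $\Psi(b\sigma)/b^2\to\infty$. Then $b\rho/\sigma\to0$ by \eqref{Ben}. By \eqref{Gp}, $G(ub\sigma)/b^2\to u^2/2$ locally uniformly in $u\in\rr$. Since $\Psi(\ve b\sigma)\ge\ve\Psi(b\sigma)\gg b^2$ for each $\ve\in(0,1)$, the minimizing $s$ in $J(rb\sigma)$ is $o(b\sigma)$. This proves \eqref{MDP}. Theorem \ref{thm2} gives the same limit for the lower tail. As $r^2/2$ is continuous and strictly increasing in $|r|$, the two tail limits imply the large deviation principle.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm4}}]
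The hypotheses give $x_*/\kappa\to0$ and $x_*\rho/\sigma=x_*(\kappa\omega)^{-1/3}\to0$. Hence $x_*^2=o(n)$ by \eqref{bn}, and $G(ux_*\sigma)/x_*^2\to u^2/2$ by \eqref{Gp}. For $s=x\sigma$, the quantities in Lemma \ref{lemPsi} are
\[
\lambda z=\sqrt{\kappa x},\qquad z^2=\frac{x\sigma L}{n\rho^2}=x\,\omega^{2/3}\kappa^{-1/3}.
\]
For $s=ux_*\sigma$ with fixed $u>0$, this gives $\log z\sim\frac13\log\omega$ and $\lambda h(z)/x_*^2\to\sqrt u$. Thus
\begin{equation}\label{sq}
\Psi(ux_*\sigma)/x_*^2\ge\sqrt u+o(1),
\end{equation}
with equality if $\phi$ is localized. By monotonicity, these limits are locally uniform in $u\ge0$.

We may assume that $x/x_*\to r\in[0,\infty]$. Let $t=x\sigma$. Then $J(t)\to\infty$ by Remark \ref{rem1}.

If $r<\infty$, the rest of \eqref{con} follows from $J(t)\le x^2/2$. If $r=0$, concavity and \eqref{sq} give $\Psi(s)\ge sx_*/(2\sigma)\ge sG'(t)$ for $s\le t$ and large $n$. So $J(t)=G(t)\sim x^2/2$. If $0<r<\infty$, then
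\[
I(r)+o(1)\le J(t)/x_*^2\le r^2/2+o(1),
\]
with equality on the left if $\phi$ is localized. Now $I(r)=r^2/2$ if and only if $\sqrt u\,(r-u/2)\le1$ on $[0,r]$. The maximum of this function is $(2r/3)^{3/2}$, so the condition is $r\le3/2$. Parts (i) and (ii) follow from Theorem \ref{thm1}.

Let $r=\infty$ and let $\phi$ be localized. By concavity, $\Psi(t)/t\le(1+o(1))x_*/\sigma$, which gives the third condition in \eqref{con}. By convexity, for any fixed $\ve\in(0,1)$ and $u>0$,
\[
\frac{G(\ve t)}{\ve t}\ge\frac{G(ux_*\sigma)}{ux_*\sigma}\sim\frac{ux_*}{2\sigma}.
\]
Hence $G(\ve t)\gg\Psi(t)$, and so $\Psi(t)\ge J(t)\ge\Psi((1-\ve)t)\ge(1-\ve)\Psi(t)$ for large $n$. Therefore $J(t)\sim\Psi(t)\sim\lambda z\log z$, and (iii) follows from Theorem \ref{thm1}.
\end{proof}

\begin{proof}[{\bf Proof of (\ref{LD})}]
Under any $\qq$, the vector $S-\nu(fv)$ is a sum of martingale differences with $\eQ\|S-\nu(fv)\|^2\le L$. Its norm is thus at most $\ve\sqrt t$ with $\qq$-probability at least $1-\epsilon_0$. For the left inequality, take $\qq=\pp(\cdot\,|T_n\ge t)$ and use $\HH\ge\Psi_0(\|\nu(fv)\|^2)$, which holds by Jensen's inequality. For the right inequality, let all $f_k$ equal one function admissible for $\Psi_0((1+\ve)^2t)$, and use \eqref{ent}.
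\end{proof}

\end{document}
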